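\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,fullpage}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\kl}{\mathrm{kl}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cU}{c_{\mathrm{UCB}}}
\newcommand{\cK}{c_{\mathrm{KL}}}

\begin{document}
\title{The Limits of Upper Confidence Bound Policies\\ for Perimeter Surveillance}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A controller assigns searchers to disjoint stretches of a line, and learns Poisson event rates from the events they detect. Grant et al.\ (2020) treat this problem by passing an upper confidence bound for each cell to an integer program, and suggest that Kullback--Leibler (KL) bounds could make the approach asymptotically optimal. We determine how far the approach can be taken. We find the smallest logarithmic regret coefficient that any choice of bounds permits, and prove that it is always at least $704/729$ of the coefficient given by KL bounds. This fraction is best possible, and is approached by \emph{loosening} the bound of a single cell. We then bound the loss relative to unrestricted policies in terms of the scaling of detection probabilities, and give matching examples. KL bounds are asymptotically optimal precisely when spreading a searcher over $\ell$ cells always divides its detection probability by at least $\ell$. One of the two scaling functions in the experiments of Grant et al.\ has this property. Under the other, every policy of this kind can lose a factor close to the number of cells.
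\end{abstract}

\section{Introduction}

A team watching a border, a coastline or a migration route must trade coverage against attention. A searcher given a long stretch has more events to find, but notices a smaller share of them. When event rates are unknown there is a further cost. Stretches that look unpromising must occasionally be visited to confirm that they are, and each visit gives up detections elsewhere.

Grant et al.\ (2020) model this as a combinatorial bandit with filtered Poisson feedback. Their algorithm, FP-CUCB, forms an upper confidence bound (UCB) on the rate of each cell and plays the allocation that would be best if those bounds were the true rates. They prove upper and lower bounds of order $\log n$ on the regret after $n$ rounds, with different coefficients. After their Theorem 2 they suggest that indices based on the KL divergence could be asymptotically optimal, and they leave the question open.

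The architecture is attractive because it needs only one integer program per round. It is therefore worth knowing what better statistics can and cannot achieve within it. We allow the bounds to be arbitrary functions of the whole history, and ask two questions:
\begin{enumerate}
\item[(a)] By how much can any choice of confidence bounds improve on the KL choice?
\item[(b)] How far does the best choice remain from the best policy of any kind?
\end{enumerate}
The answer to (a) is a universal constant, $25/729$, or about $3.4\%$. The answer to (b) depends on how detection deteriorates with the number $\ell$ of cells assigned, and is very sensitive to it. With scaling $1/\ell$ nothing is lost, however dissimilar the searchers. With scaling $2/(1+\ell)$, the worst-case factor for $K$ cells and $U$ searchers lies between $K-U-2$ and $K-1$.

\subsection{Related Literature}

Instance-wise lower bounds originate with Lai and Robbins (1985), whose change of measure we use, and were extended to structured problems by Graves and Lai (1997). KL indices attain them for ordinary bandits, including Poisson ones (Garivier and Capp\'e, 2011; Capp\'e et al., 2013). KL-based policies are also optimal for matroid bandits (Talebi and Proutiere, 2016) and multiple play bandits (Luedtke et al., 2019). Lagr\'ee et al.\ (2016) study Bernoulli rewards thinned by known position effects, and match their lower bound when the last position is the best one for exploring. These are the closest precedents for our positive result, which allows an arbitrary matrix of searcher--cell detection probabilities.

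For general combinatorial bandits, policies which add up arm-wise bounds were analysed by Chen et al.\ (2013) and Kveton et al.\ (2015). It is well known that such addition is wasteful for independent arms. Joint confidence regions improve the guarantees by a factor close to the size of an action (Combes et al., 2015; Degenne and Perchet, 2016; Liu et al., 2022). Lattimore and Szepesv\'ari (2017) and Wagenmaker et al.\ (2021) give Gaussian examples on which optimism of any standard kind is suboptimal. These results concern worst-case orders or particular examples. Our lower bound is exact at each instance, and the loss it implies is governed by a quantity that can be much smaller than the size of an action.

Policies which track an estimated solution of the lower bound programme appear in Graves and Lai (1997) and Combes et al.\ (2017), and Cuvelier et al.\ (2021) address their computation. We borrow this device to show that our bounds are attained. We also borrow from the study of networks. The concave programme that describes the KL policy has the form studied by Kelly et al.\ (1998). Our comparison of its solution with an optimum follows the pattern of bounds on the price of anarchy (Roughgarden and Tardos, 2002; Correa et al., 2004).

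\subsection{Key Contributions}

The main results are as follows.
\begin{itemize}
\item A lower bound on the regret of every UCB policy, attained by a single such policy at all instances with a unique optimum that leaves a cell unsearched (Theorem \ref{thm:lower}).
\item A proof that no UCB policy has a regret coefficient below $704/729$ of that of the KL policy, and instances with three searchers on which this is sharp (Theorem \ref{thm:704}).
\item A bound of $1+\sum_u(L_u-1)$ on the ratio between the best UCB policy and the best unrestricted policy, where $L_u$ is a length determined by the scaling function of searcher $u$, with matching examples (Theorem \ref{thm:price}). This settles the question of Grant et al.\ (Corollary \ref{cor:dichotomy}).
\item The corresponding bound $\sum_u L_u$ when the baseline detection probabilities are unknown (Corollary \ref{cor:II}).
\end{itemize}

\subsection{Paper Outline}

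Section \ref{sec:model} gives the model and defines UCB policies. Section \ref{sec:full} studies the sensitivity of the full information problem. Section \ref{sec:seq} contains the regret bounds, and Section \ref{sec:examples} the instances showing that they are sharp. Section \ref{sec:discussion} is a discussion. Analyses of particular policies are in the appendices.

\section{The Model}\label{sec:model}

We use the model of Grant et al.\ (2020). The line has cells $[K]=\{1,\dots,K\}$ and there are $U$ searchers. An \emph{allocation} gives each searcher $u$ a possibly empty interval $A_u\subseteq[K]$, and these intervals are disjoint. An event in cell $k\in A_u$ is detected with probability
\[
g_k=\phi_u(|A_u|)\,\omega_{ku},
\]
and $g_k=0$ if $k$ is unassigned. The \emph{scaling functions} $\phi_u:\mathbb N\to(0,1]$ are known and non-increasing. The \emph{baseline probabilities} $\omega_{ku}\in(0,1]$ are known in case (I), which we treat first, and unknown in case (II). Let $\cG$ be the set of vectors $g$ arising from allocations, and $\gamma_{min}$ the smallest positive entry among them.

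In round $t$ the controller chooses $g_t\in\cG$ and sees independent counts $Y_{kt}\sim Pois(g_{kt}\lambda_k)$, where $\lambda\in\R_+^K=[0,\infty)^K$ is unknown. The \emph{exposure} of cell $k$ is $D_{k,t}=\sum_{s\le t}g_{ks}$. We realise the counts as $Y_{kt}=\Pi_k(D_{k,t})-\Pi_k(D_{k,t-1})$, for independent Poisson processes $\Pi_k$ of rates $\lambda_k$. Write
\[
\Delta_g=\max_{g'\in\cG}g'\cdot\lambda-g\cdot\lambda,\qquad R_n=\sum_{t=1}^n\Delta_{g_t},\qquad Reg_\lambda(n)=\E_\lambda R_n,
\]
and let $\Delta_{min}$ be the smallest positive gap. A policy is \emph{uniformly good} if $Reg_\lambda(n)=o(n^a)$ for all $\lambda$ and all $a>0$.

We call $\lambda$ \emph{regular} if exactly one $g^*\in\cG$ is optimal and the set $\cO=\{k:g^*_k=0\}$ is non-empty. Little is excluded: ties lie on finitely many hyperplanes, and if $g^*$ searches every cell the logarithmic lower bound is zero. For regular $\lambda$ put $S=\cG\setminus\{g^*\}$. Vectors indexed by $\cO$ are extended by zeros where necessary.

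A possibly randomised policy is a \emph{UCB policy} if, before each round $t$, it produces indices $\bar\lambda_t\in\R_+^K$ such that, for every rate vector $\theta$, cell $k$ and $\epsilon>0$,
\begin{enumerate}
\item[(U1)] $\sum_{t\le n}\Pb_\theta\big(g_t\text{ does not maximise }g\cdot\bar\lambda_t\big)=o(n)$;
\item[(U2)] $\sum_{t\le n}\Pb_\theta\big(\bar\lambda_{kt}<\theta_k-\epsilon\big)=o(n^a)$ for all $a>0$;
\item[(U3)] $\sum_{t\le n}\Pb_\theta\big(\bar\lambda_{kt}>\theta_k+\epsilon,\ D_{k,t-1}\ge\epsilon t\big)=o(n)$.
\end{enumerate}

\begin{remark}
Condition (U1) permits initialisation and any sublinear amount of forced exploration. Condition (U2) says that the indices are upper bounds, failing no more often than a uniformly good policy may err. Condition (U3) says that they become accurate in cells searched a positive fraction of the time. Some such condition is needed, since multiplying all indices by a large number does not change the action. An index may depend on data from all cells. Thompson Sampling draws need not satisfy (U2), and nor need the optimistic point of a joint confidence region.
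\end{remark}

Let $\kl(y,z)=y\log(y/z)+z-y$, with $\kl(0,z)=z$. It satisfies $\kl(sy,sz)=s\,\kl(y,z)$, and for $y\le z$ it decreases in $y$ and increases in $z$. Given constants $\kappa_k\ge1$, the policy KL$(\kappa)$ searches every cell during the first $K$ rounds, and afterwards maximises $g\cdot\bar\lambda_t$ with
\begin{equation}\label{eq:index}
\bar\lambda_{kt}=\max\big\{z\ge\hat\lambda_{kt}:\ D_{k,t-1}\,\kl(\hat\lambda_{kt},z)\le\kappa_k\log t\big\},\qquad \hat\lambda_{kt}=\frac{\sum_{s<t}Y_{ks}}{D_{k,t-1}}.
\end{equation}
\emph{The KL policy} is the one with all $\kappa_k=1$. Appendix \ref{app:conc} checks that these are uniformly good UCB policies.

\section{The Full Information Problem}\label{sec:full}

Fix a regular $\lambda$. Cells outside $\cO$ are observed at no cost, so what matters is how far the rates in $\cO$ can rise before $g^*$ stops being optimal. The harmless increases form the polytope
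\[
\cP=\{\delta\in\R_+^{\cO}:\ g\cdot\delta\le\Delta_g\ \text{ for all }g\in S\}.
\]
It is compact, contains a strictly positive vector, and is closed under decreasing coordinates. The expression $\delta\notin\cP$ will always mean $\delta\in\R_+^{\cO}\setminus\cP$. The largest harmless increase in cell $k$ alone is
\[
\bar\delta_k=\min_{g:\,g_k>0}\Delta_g/g_k .
\]

Several increases may be harmless separately and harmful together. We now bound how many can be needed. Call a length $\ell$ \emph{indivisible} for searcher $u$ if
\[
\frac1{\phi_u(\ell)}<\sum_i\frac1{\phi_u(\ell_i)}
\]
whenever $\ell=\sum_i\ell_i$ is a sum of two or more positive integers. If $1/\phi_u(\ell)$ is read as the time needed to sweep $\ell$ cells, this says that one sweep is quicker than any division of it. The length $1$ is always indivisible. The \emph{reach} $L_u$ is the largest indivisible length not exceeding $K$, and we put
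\[
m=1+\sum_{u=1}^U(L_u-1).
\]

\begin{lemma}\label{lem:exchange}
If $\delta\notin\cP$, then setting all but at most $m$ suitably chosen coordinates of $\delta$ to zero leaves a vector outside $\cP$.
\end{lemma}

\noindent\emph{Proof of Lemma \ref{lem:exchange}:}
Let $(A_u^*)$ realise $g^*$, and let $(A_u)$ be strictly better under the rates $\lambda+\delta$. Suppose $\ell=|A_u|\ge1$ is not indivisible. Cut $A_u$ into intervals of lengths $\ell_i$ with $\sum_i\phi_u(\ell)/\phi_u(\ell_i)\le1$. If $q_i$ is the reward $u$ would earn on the $i$th piece alone, its reward on $A_u$ is $\sum_iq_i\phi_u(\ell)/\phi_u(\ell_i)\le\max_iq_i$. So $A_u$ may be replaced by its best piece. Repeating this, we may assume $|A_u|\le L_u$ for all $u$.

Join distinct searchers $u,v$ by an edge if $A_u\cap A_v^*$ or $A_v\cap A_u^*$ is non-empty. For a connected component $H$, using $A_u$ for $u\in H$ and $A_u^*$ for $u\notin H$ gives an allocation. The gains of these allocations over $(A_u^*)$ add up to the gain of $(A_u)$. Hence one of them, with vector $g$, has $g\cdot\delta>\Delta_g$.

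Its component $H$ has at least $|H|-1$ edges. Each edge is witnessed by a cell of $\bigcup_{u\in H}A_u$ that is not in $\cO$. Distinct edges have distinct witnesses, because a cell has at most one owner in each allocation. Thus $g$ searches at most $\sum_{u\in H}L_u-(|H|-1)\le m$ cells of $\cO$. Keep those coordinates of $\delta$. $\square$

\section{Sequential Problem}\label{sec:seq}

A \emph{design} is a vector $d\in\R_+^S$, thought of as playing each $g$ about $d_g\log n$ times. Its cost and exposures are
\[
C(d)=\sum_{g\in S}d_g\Delta_g,\qquad x_k(d)=\sum_{g\in S}d_gg_k\quad(k\in\cO).
\]
The definition of $\cP$ gives
\begin{equation}\label{eq:dual}
\delta\cdot x(d)\le C(d)\qquad\text{for all }\delta\in\cP .
\end{equation}
One unit of exposure yields information $I_k(z)=\kl(\lambda_k,\lambda_k+z)$ against an increase $z$ in cell $k$. For $z>0$,
\[
I_k(z)=\int_0^z\frac{y\,dy}{\lambda_k+y}=z\int_0^1\frac{zv\,dv}{\lambda_k+zv}=z^2\int_0^1\frac{v\,dv}{\lambda_k+zv}.
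\]
So $I_k(z)\le z$, the ratio $I_k(z)/z$ is non-decreasing, and $I_k(z)/z^2$ is non-increasing. Consequently
\begin{equation}\label{eq:elastic}
I_k(rz)\le\max(r,r^2)\,I_k(z),\qquad r,z>0.
\end{equation}

\subsection{Case (I): Known detection probabilities}

\subsubsection{Lower bound on regret}

Theorem 2 of Grant et al.\ (2020) states that, at a regular $\lambda$, every uniformly good policy has $\liminf_n Reg_\lambda(n)/\log n\ge c(\lambda)$, where
\begin{equation}\label{eq:c}
c(\lambda)=\inf\Big\{C(d):\ \sum_{k\in\cO}x_k(d)I_k(\delta_k)\ge1\ \text{ for all }\delta\notin\cP\Big\}.
\end{equation}
Their formulation also allows rates in $\cO$ to fall, which adds only redundant constraints. The corresponding quantity for UCB policies has a maximum in place of the sum:
\begin{equation}\label{eq:cU}
\cU(\lambda)=\inf\Big\{C(d):\ \max_{k\in\cO}x_k(d)I_k(\delta_k)\ge1\ \text{ for all }\delta\notin\cP\Big\}.
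\end{equation}
Taking $\delta$ along a coordinate axis shows that a design feasible for either programme has
\begin{equation}\label{eq:axis}
x_k(d)\ge1/I_k(\bar\delta_k),\qquad k\in\cO.
\end{equation}
In particular $0<c\le\cU$. A design is feasible for \eqref{eq:cU} if and only if
\begin{equation}\label{eq:cert}
\text{some }\delta\in\cP\text{ satisfies }x_k(d)I_k(\delta_k)\ge1\text{ for every }k\in\cO .
\end{equation}
Indeed, any vector outside $\cP$ exceeds such a $\delta$ in some coordinate. Conversely, if $d$ is feasible, define $\delta$ by $x_k(d)I_k(\delta_k)=1$. Then $r\delta\in\cP$ for all $r\in(0,1)$, so $\delta\in\cP$.

\begin{theorem}\label{thm:lower}
Every UCB policy satisfies, at every regular $\lambda$,
\[
\liminf_{n\to\infty}\frac{Reg_\lambda(n)}{\log n}\ge\cU(\lambda).
\]
There is a uniformly good UCB policy for which the ratio converges to $\cU(\lambda)$ at every regular $\lambda$.
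\end{theorem}

The idea is that in a typical round $g^*$ is played, so the excess of the indices over the true rates is close to $\cP$. Each index must be justified by the exposure of its own cell, which leads to \eqref{eq:cert}. The second statement follows from the first and the next proposition, proved in Appendix \ref{app:track}. The proposition also shows that $c(\lambda)$ is the right benchmark for unrestricted policies.

\begin{proposition}\label{prop:track}
There is a uniformly good UCB policy with $\limsup_nReg_\lambda(n)/\log n\le\cU(\lambda)$ at every regular $\lambda$. There is a uniformly good policy with $\limsup_nReg_\lambda(n)/\log n\le c(\lambda)$ at every regular $\lambda$.
\end{proposition}

\noindent\emph{Proof of Theorem \ref{thm:lower}:}
Suppose the limit inferior is finite, and let $n\to\infty$ along a sequence attaining it. Fix $\epsilon\in(0,1)$, and let $T$ be uniform on $[n]$ and independent of everything else. The expected number of suboptimal rounds is $O(\log n)$, so $\Pb_\lambda(g_T=g^*)\to1$ and $D_{k,T-1}/T\to g_k^*$ in probability. By (U1)--(U3), with probability tending to one,
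\[
g^*\text{ maximises }g\cdot\bar\lambda_T,\qquad|\bar\lambda_{kT}-\lambda_k|\le\epsilon\ \ (k\notin\cO),\qquad\bar\lambda_{kT}\ge\lambda_k-\epsilon\ \ (k\in\cO).
\]
On this event the vector with entries $\zeta_k=(\bar\lambda_{kT}-\lambda_k)^+$, $k\in\cO$, satisfies $g\cdot\zeta\le\Delta_g+2K\epsilon$ for all $g\in S$. Let $\xi_k$ be the smallest multiple of $\epsilon$ strictly above $\zeta_k+\epsilon$. Then $\xi\in\rho\cP$, where $\rho=1+4K\epsilon/\Delta_{min}$. In particular $\xi$ lies in a finite set not depending on $n$.

Now fix $k\in\cO$ and a constant $z>0$, and consider the event
\[
F_n=\big\{\bar\lambda_{kT}<\lambda_k+z-\epsilon,\quad D_{k,n}I_k(z)\le(1-\epsilon)\log n\big\}.
\]
Let $\theta$ be $\lambda$ with coordinate $k$ raised by $z$. By (U2), $\Pb_\theta(F_n)=o(n^{a-1})$ for all $a>0$. The log-likelihood ratio of $\lambda$ to $\theta$ after $n$ rounds is, $\Pb_\lambda$-almost surely,
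\[
\mathcal L_n=D_{k,n}I_k(z)-\big(\Pi_k(D_{k,n})-\lambda_kD_{k,n}\big)\log(1+z/\lambda_k),
\]
where the last term is absent if $\lambda_k=0$. By the strong law, $\sup_{s\le\log n/I_k(z)}|\Pi_k(s)-\lambda_ks|=o(\log n)$ almost surely. Therefore
\[
\Pb_\lambda(F_n)\le\Pb_\lambda\big(F_n,\ \mathcal L_n>(1-\epsilon/2)\log n\big)+n^{1-\epsilon/2}\,\Pb_\theta(F_n)\longrightarrow0.
\]

Since $\bar\lambda_{kT}<\lambda_k+\xi_k-\epsilon$, a finite union bound shows that, with probability tending to one, $D_{k,n}I_k(\xi_k)>(1-\epsilon)\log n$ for all $k\in\cO$. By \eqref{eq:elastic}, $I_k(\xi_k)\le\rho^2I_k(\xi_k/\rho)$. So if $N_g$ counts the plays of $g$, the design $d_g=\rho^2N_g/((1-\epsilon)\log n)$ satisfies \eqref{eq:cert} with $\delta=\xi/\rho$. Hence $R_n\ge(1-\epsilon)\rho^{-2}\cU(\lambda)\log n$ with probability tending to one. Take expectations and let $\epsilon\to0$. $\square$

\begin{remark}
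The proof uses (U2) only at $\lambda$ and at increases $z\le\rho\bar\delta_k$. It therefore covers policies that satisfy (U1)--(U3) only on $[0,\lambda_{max}]^K$, provided this set contains $\lambda$ and $\lambda_{max}>\lambda_k+\bar\delta_k$ for $k\in\cO$. FP-CUCB satisfies the conditions on this set. For (U2), the inequality $\kl(y,z)\ge(z-y)^2/(2z)$, $y<z$, shows that its index is at least the smaller of $\lambda_{max}$ and the KL index.
\end{remark}

\subsubsection{How far KL indices can be improved}

To compare the KL policy with Theorem \ref{thm:lower} we need its regret coefficient. Call a design $d$ and a point $\delta\in\cP$ a \emph{$\kappa$-equilibrium} if
\begin{equation}\label{eq:equil}
x_k(d)I_k(\delta_k)=\kappa_k\ \text{ for all }k\in\cO,\qquad g\cdot\delta=\Delta_g\ \text{ whenever }d_g>0.
\end{equation}
The first condition says that $\delta$ is the inflation of the indices produced by the design. The second says that the design uses only actions that tie with $g^*$ at these indices.

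These are the Karush--Kuhn--Tucker conditions for maximising $\sum_k\kappa_k\int_1^{\delta_k}dz/I_k(z)$ over $\cP$. The objective is strictly concave, and tends to $-\infty$ as any $\delta_k\to0$ because $I_k(z)\le z$. So an equilibrium exists, and both $\delta$ and the cost $C(d)=\delta\cdot x(d)=\sum_k\kappa_k\delta_k/I_k(\delta_k)$ are unique. We write $\cK(\lambda)$ for this cost when all $\kappa_k=1$. The following tool is proved in Appendix \ref{app:equil}.

\begin{proposition}\label{prop:equil}
If $\lambda$ is regular and $(d,\delta)$ is a $\kappa$-equilibrium, then under KL$(\kappa)$ we have $Reg_\lambda(n)/\log n\to C(d)$.
\end{proposition}

KL bounds are asymptotically the tightest that (U2) allows, so one might expect $\cU=\cK$. This is false, but only slightly.

\begin{theorem}\label{thm:704}
At every regular $\lambda$,
\[
\frac{704}{729}\,\cK(\lambda)\le\cU(\lambda)\le\cK(\lambda).
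\]
The fraction cannot be increased. For every $\beta>704/729$ there is an instance with three searchers, and a vector $\kappa$ with just one entry above $1$, such that KL$(\kappa)$ has regret coefficient less than $\beta\,\cK(\lambda)$.
\end{theorem}

\noindent\emph{Proof of Theorem \ref{thm:704}:}
Let $(d^*,\delta^*)$ be an equilibrium with all $\kappa_k=1$. It satisfies \eqref{eq:cert}, which gives the upper bound. Let $(d,\delta)$ be any pair satisfying \eqref{eq:cert}, and put $w_k=\delta_k^*/I_k(\delta_k^*)$ and $r_k=\delta_k/\delta_k^*>0$. By \eqref{eq:dual},
\[
\sum_kw_kr_k=\delta\cdot x(d^*)\le\cK=\sum_kw_k.
\]
By \eqref{eq:dual}, \eqref{eq:cert} and \eqref{eq:elastic},
\[
C(d)\ge\delta^*\cdot x(d)\ge\sum_k\frac{\delta_k^*}{I_k(r_k\delta_k^*)}\ge\sum_kw_k\min\big(r_k^{-1},r_k^{-2}\big).
\]
The line $\frac{64}{27}-\frac{1024}{729}r$ is tangent to $1/r$ at $r=27/32$ and to $1/r^2$ at $r=9/8$. By convexity it lies below both functions. Hence
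\[
C(d)\ge\frac{64}{27}\sum_kw_k-\frac{1024}{729}\sum_kw_kr_k\ge\frac{704}{729}\,\cK .
\]
The instances are constructed in Section \ref{sec:braess}. $\square$

If the functions $I_k$ were all quadratic, as for Gaussian rewards, or all linear, the tangent at $r=1$ would give $\cU=\cK$. The improvement arises because Poisson information is nearly quadratic in a busy cell and linear in an empty one, and a single allocation can contain both.

\subsubsection{The gap to unrestricted policies}

Call $\ell$ a \emph{record} for searcher $u$ if $\ell\phi_u(\ell)>j\phi_u(j)$ for all $1\le j<\ell$. A record is indivisible, since $1/\phi_u(\ell_i)>\ell_i/(\ell\phi_u(\ell))$ for each part $\ell_i<\ell$.

\begin{theorem}\label{thm:price}
\begin{enumerate}
\item[(i)] For all baseline probabilities and all regular $\lambda$,
\[
\cU(\lambda)\le\min(m,K-1)\,c(\lambda),\qquad\cK(\lambda)\le\tfrac{729}{704}\min(m,K-1)\,c(\lambda).
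\]
\item[(ii)] If $m=1$, then $\cK(\lambda)=c(\lambda)=\sum_{k\in\cO}\bar\delta_k/I_k(\bar\delta_k)$ at every regular $\lambda$.
\item[(iii)] Suppose each $\phi_u$ decreases strictly to zero, and let $\ell_u$ be a record for $u$. For every sufficiently large $K$ there are baseline probabilities for which
\[
\sup_{\lambda\text{ regular}}\frac{\cU(\lambda)}{c(\lambda)}\ge1+\sum_{u=1}^U(\ell_u-1).
\]
\item[(iv)] If $\phi_u(\ell)=2/(1+\ell)$ for all $u$ and $K\ge U+3$, there are baseline probabilities for which the supremum is at least $K-U-2$.
\end{enumerate}
\end{theorem}

\noindent\emph{Proof of Theorem \ref{thm:price}:}
Let $d$ be feasible for \eqref{eq:c}, let $\delta\notin\cP$, and put $m'=\min(m,K-1)$. Since $|\cO|\le K-1$ (a unique optimal vector is non-zero), Lemma \ref{lem:exchange} shows that some $m'$ or fewer of the terms $x_k(d)I_k(\delta_k)$ sum to at least $1$. So $m'd$ is feasible for \eqref{eq:cU}. Together with Theorem \ref{thm:704} this gives (i).

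If $m=1$, Lemma \ref{lem:exchange} shows that $\bar\delta\in\cP$. It dominates every point of $\cP$, so it is the equilibrium point and $\cK=\sum_k\bar\delta_k/I_k(\bar\delta_k)$. By \eqref{eq:dual} and \eqref{eq:axis}, each $d$ feasible for \eqref{eq:c} has $C(d)\ge\bar\delta\cdot x(d)\ge\cK$. As $c\le\cU\le\cK$, this gives (ii). Parts (iii) and (iv) are proved in Section \ref{sec:chain}. $\square$

In the setting of (iii), suppose each searcher has a largest indivisible length and that it is a record. Then, for large $K$, the worst-case ratio is exactly $1+\sum_u(L_u-1)$. An example is a team with $\phi(\ell)=2/(1+\ell)$ up to a range $L$ and $\phi(\ell)=1/\ell$ beyond it, for which the ratio is $1+U(L-1)$. More generally, suppose $\ell\phi_u(\ell)$ is non-increasing beyond its first maximiser $\ell_u$. Splitting $\ell\ge2\ell_u$ as $\ell_u+(\ell-\ell_u)$ shows that $L_u\le2\ell_u-1$, so (i) and (iii) agree within a factor of two.

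We can now answer the question of Grant et al.

\begin{corollary}\label{cor:dichotomy}
Let each $\phi_u$ decrease strictly to zero. If
\begin{equation}\label{eq:cond}
\ell\phi_u(\ell)\le\phi_u(1)\qquad\text{for all }u\text{ and }\ell,
\end{equation}
then the KL policy attains $c(\lambda)$ for all $K$, all baseline probabilities and all regular $\lambda$. Otherwise, for every $\beta<2$ there is a regular instance on which every UCB policy has $\liminf_nReg_\lambda(n)/\log n\ge\beta\,c(\lambda)$.
\end{corollary}

\noindent\emph{Proof of Corollary \ref{cor:dichotomy}:}
Under \eqref{eq:cond}, division into single cells shows that every $L_u=1$, and we apply Theorem \ref{thm:price}(ii) and Proposition \ref{prop:equil}. Otherwise, for some searcher, the smallest length violating \eqref{eq:cond} is a record of at least $2$. The length $1$ is a record for the others, and we apply Theorems \ref{thm:price}(iii) and \ref{thm:lower}. $\square$

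\subsection{Case (II): Known scaling of detection probabilities}

When the $\omega_{ku}$ are unknown, Grant et al.\ take the arms to be the pairs $(k,u)$, with rates $\tau_{ku}=\omega_{ku}\lambda_k$. An allocation exposes the pair by $\phi_u(|A_u|)$ if $k\in A_u$, and not at all otherwise. We define regularity, UCB policies and the three coefficients with pairs in place of cells. Theorem \ref{thm:lower}, both propositions and the inequalities of Theorem \ref{thm:704} remain valid. Their proofs use only that $\cG$ is a finite subset of a unit cube in which every coordinate is positive for some member.

\begin{corollary}\label{cor:II}
In case (II), $\cU(\tau)\le\big(\sum_uL_u\big)c(\tau)$ for all regular $\tau$. Under the hypotheses of Theorem \ref{thm:price}(iii), the supremum of $\cU/c$ is at least $\sum_u\ell_u$ for large $K$. In particular, for $\phi_u(\ell)=1/\ell$ and large $K$ it is exactly $U$.
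\end{corollary}

\noindent\emph{Proof of Corollary \ref{cor:II}:}
The first paragraph of the proof of Lemma \ref{lem:exchange} gives an improving allocation that uses at most $\sum_uL_u$ pairs. The upper bound follows as in Theorem \ref{thm:price}(i). The lower bound is proved in Section \ref{sec:chain}. $\square$

\section{Extremal Instances}\label{sec:examples}

\subsection{Sharpness of the fraction 704/729}\label{sec:braess}

In this instance two searchers can explore the same stretch, and the KL policy relies on the one that is more expensive overall. Exaggerating the promise of a cell that only the other sees well corrects the choice.

Let $M$ be a large integer, and put $\eta=M^{-1/2}$, $\mu=25M^2/2$ and $K=4M+5$. Asymptotic notation refers to $M\to\infty$. Take $\phi_1=\phi_2\equiv1$ and $\phi_3(\ell)=1/\ell$, with the following rates and baseline probabilities.
\[
\begin{array}{c|cccccc}
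\text{cell }k&1&2&3&4&5,\dots,K-1&K\\\hline
\lambda_k&\frac{\mu+\Delta_1}{1-\eta}&\frac{\mu+\Delta_2}{1-\eta}&4\mu&\mu&0&0\\
\omega_{k1}&1&\eta&\eta&1&2/3&\eta\\
\omega_{k2}&\eta&1&\eta&1&1&1\\
\omega_{k3}&\eta&\eta&1&\eta&\eta&\eta
\end{array}
\]
To define $\Delta_1$ and $\Delta_2$, let $z(s)>0$ solve $s\,\kl(\mu,\mu+z)=1$. For fixed $s$ we have $z(s)=(5/\sqrt s+o(1))M$. Set
\[
\Delta_1=z(1)+4M+1=(9+o(1))M,\qquad\Delta_2=z(1)+6M+1/\eta=(11+o(1))M.
\]

Let $g^*$ place each searcher $u$ in cell $u$. Its reward is $(6+o(1))\mu$. For $u=1,2$, let $g^u$ assign $\{4,\dots,K\}$ to searcher $u$, $\{1,2\}$ to searcher $3-u$, and $\{3\}$ to searcher $3$. Its reward is lower than that of $g^*$ by $(1-\eta)\lambda_u-\mu=\Delta_u$.

No other allocation matters. Baseline probabilities equal to $\eta$ contribute $o(\mu)$ to any reward, so we may ignore them here. If searcher $3$ is not assigned exactly $\{3\}$, cell $3$ yields at most $2\mu$ and the total is at most $(5+o(1))\mu$. Otherwise each searcher $u\in\{1,2\}$ is confined to one side of cell $3$, and covers at most one of the cells $u$ and $4$. The total is again at most $(5+o(1))\mu$ unless each covers one. In that case the detection vector is $g^*$, or is dominated coordinatewise by $g^1$ or $g^2$.

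Thus, for large $M$, $\lambda$ is regular and $\cO=\{4,\dots,K\}$. Since $\mu$ has order $M^2$, a vector $\delta\ge0$ with coordinate sum $O(M)$ lies in $\cP$ as soon as $g^u\cdot\delta\le\Delta_u$ for $u=1,2$. We write vectors on $\cO$ as triples, giving the values on cell $4$, on each of the next $4M$ cells, and on cell $K$. In the empty cells $I_k(z)=z$.

Put weight $1$ on $g^1$ alone. The exposures are $(1,2/3,\eta)$, and the point $\delta=(z(1),3/2,1/\eta)$ has $x_kI_k(\delta_k)=1$ for all $k\in\cO$. It also has $g^u\cdot\delta=\Delta_u$ for $u=1,2$. This is an equilibrium, so $\cK=\Delta_1$.

Now fix $s>64/81$ and put weight $s$ on $g^2$ alone, so that all exposures equal $s$. Let $\delta'=(z(s),1/s,\kappa_K/s)$, with $\kappa_K$ chosen to make $g^2\cdot\delta'=\Delta_2$. Then
\[
\frac{\kappa_K}{s}=\Big(11-\frac5{\sqrt s}-\frac4s+o(1)\Big)M,\qquad\text{where}\quad\frac5{\sqrt s}+\frac4s<\frac{171}{16}<11.
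\]
So $1<\kappa_K=O(M)$ for large $M$. Moreover
\[
g^1\cdot\delta'=\Big(\frac5{\sqrt s}+\frac8{3s}+o(1)\Big)M,\qquad\text{where}\quad\frac5{\sqrt s}+\frac8{3s}<\frac{45}8+\frac{27}8=9.
\]
Hence $\delta'\in\cP$, and we have a $\kappa$-equilibrium in which all other $\kappa_k$ equal $1$. By Proposition \ref{prop:equil}, KL$(\kappa)$ has coefficient $s\Delta_2=(11s/9+o(1))\cK$. As $s\downarrow64/81$, the factor $11s/9$ tends to $704/729$. This completes the proof of Theorem \ref{thm:704}. $\square$

\subsection{Sharpness of the gap to unrestricted policies}\label{sec:chain}

The remaining instances have a single close rival to the optimal action.

\begin{lemma}\label{lem:rival}
Consider a bounded family of regular rate vectors with the same $g^*$ and the same rates on $\cO$. Suppose that one action $\bar g$ has gap $\Delta\to0$, while all other gaps in $S$ stay above some $\Delta_0>0$. Suppose that $\bar g$ searches exactly $p\ge1$ cells of $\cO$, each with $\bar g_k\lambda_k=\mu>0$. Then $\liminf\cU/c\ge p$.
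\end{lemma}

\noindent\emph{Proof of Lemma \ref{lem:rival}:}
Put $h=\kl(\mu,\mu+\Delta/p)$, so that $\Delta/h\to\infty$. Let $(d,\delta)$ satisfy \eqref{eq:cert}. One of the $p$ cells has $\bar g_k\delta_k\le\Delta/p$. For this cell $\bar g_kI_k(\delta_k)\le h$, so $x_k(d)\ge\bar g_k/h$. For small $\Delta$, the vector equal to $\Delta/\bar g_k$ at $k$ and zero elsewhere lies in $\cP$. By \eqref{eq:dual}, $C(d)\ge\Delta/h$. Thus $\cU\ge\Delta/h$.

For \eqref{eq:c}, give every action in $S$ a constant weight $a$, and give $\bar g$ a further $1/(ph)$. If $\bar g\cdot\delta>\Delta$, Jensen's inequality gives $\sum_k\bar g_kI_k(\delta_k)\ge ph$, so the constraint for $\delta$ holds. Any other $\delta\notin\cP$ has a coordinate above $\Delta_0/K$. Every exposure is at least $a\gamma_{min}$, so a value of $a$ independent of $\Delta$ meets these constraints. Thus $c\le\Delta/(ph)+O(1)$. $\square$

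\medskip\noindent\emph{Proof of Theorem \ref{thm:price}(iii):}
We build a chain in which each searcher that leaves home displaces the next. Choose intervals $B_0,\dots,B_U$, with $|B_0|=1$ and $|B_u|=\ell_u$, separated by at least $G$ cells. Take $G$ so large that
\[
\phi_u(G)\big(1/\phi_u(1)+1/\phi_u(\ell_u)\big)<1\qquad\text{for all }u.
\]
Cells in these intervals have rate $\Lambda$, and all others have rate $0$. Let $k_u$ be the first cell of $B_{u-1}$. Put $\epsilon_1=-(U-1)\epsilon$ and $\epsilon_u=\epsilon$ for $u>1$, and set
\[
\omega_{k_uu}=\frac{\ell_u+\epsilon_u}{\Lambda\phi_u(1)},\qquad\omega_{ku}=\frac1{\Lambda\phi_u(\ell_u)}\ \ (k\in B_u),\qquad\omega_{ku}=\eta\ \text{ otherwise}.
\]
Fix $\Lambda$ large enough that the first two expressions are below $1$ for all $\epsilon\le1/U$. Say that $u$ is \emph{home} if $A_u=\{k_u\}$ and \emph{away} if $A_u=B_u$.

First take $\epsilon=\eta=0$. Searcher $u$ earns $\ell_u$ when home or away, and strictly less on any other interval. For intervals meeting both $\{k_u\}$ and $B_u$ this follows from the choice of $G$. For the rest it holds because $\phi_u$ is strictly decreasing and $\ell_u$ is a record. By continuity we may fix small $\epsilon,\eta>0$ for which every allocation with each searcher home or away beats every allocation not of this form.

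If $u<U$ is away then $u+1$ cannot be home, since $k_{u+1}\in B_u$. So in such an allocation the searchers at home are $1,\dots,j$ for some $j\ge0$. The reward is $\sum_u\ell_u$ for $j=0$, and $\sum_u\ell_u-(U-j)\epsilon$ for $j\ge1$. Exactly two allocations are therefore optimal: all home and all away.

Raise $\lambda_{k_1}$ by an amount tending to zero. All home becomes the unique optimum, and all away is its only close rival. The rival searches $\sum_u\ell_u-(U-1)$ cells of $\cO$, each with mean count $1$. Lemma \ref{lem:rival} completes the proof.

For Corollary \ref{cor:II}, use the same instance but raise $\omega_{k_11}$ instead. None of the $\sum_u\ell_u$ pairs used by the rival is used by the optimum, so Lemma \ref{lem:rival} applies with $p=\sum_u\ell_u$. $\square$

\medskip\noindent\emph{Proof of Theorem \ref{thm:price}(iv):}
Put $p=K-U-2$ and $v=2p/(p+1)$. Give the first $p+3$ cells the rates $(v,0,0,1,\dots,1)$, and let searcher $1$ have baseline probability $1$ on them. It earns $v$ on the first cell alone, and $v$ on the $p$ cells of rate $1$. An interval containing the first cell and $j\ge1$ cells of rate $1$ earns $2(v+j)/(4+j)$. This is below $v$, because $2j/(j+2)<v$. Every other interval among these cells earns less than $v$, because $\phi(\ell)$ is strictly decreasing and $\ell\phi(\ell)$ is strictly increasing.

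Give each other searcher one of the remaining $U-1$ cells, with rate and baseline probability $1$. Make all unspecified baseline probabilities small enough that exactly two allocations are optimal. Now raise $\lambda_1$ slightly and apply Lemma \ref{lem:rival}. $\square$

\section{Discussion}\label{sec:discussion}

For a controller committed to cell-wise confidence bounds, the choice of bound is essentially settled. The KL policy solves one integer program per round, needs no value of $\lambda_{max}$, and cannot be improved in its leading term by more than $25/729$. Any larger gain requires a change of architecture.

Whether such a change is worthwhile can be read from the scaling functions. Tests (i) and (iii) of Grant et al.\ use $\phi(\ell)=1/\ell$ with known baseline probabilities, and there the KL policy is asymptotically optimal among all uniformly good policies. Tests (ii) and (iv) use $\phi(\ell)=2/(1+\ell)$. The two functions differ by less than a factor of two, yet the second admits instances on which every UCB policy loses a factor close to $K$. Even with the first, ignorance of the baseline probabilities raises the worst-case factor from $1$ to $U$.

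Our results concern the coefficient of $\log n$ at a fixed instance, and do not say at what horizon it becomes dominant. The instances with large ratios involve near ties, and typical ratios may be much smaller. We have also not determined the exact worst-case ratio when a searcher's reach is not a record.

\appendix

\section{Concentration of KL indices under filtering}\label{app:conc}

In this appendix $\lambda$ need not be regular, and the policy is arbitrary except that it searches every cell in the first $K$ rounds. For $t>K$ define the compact regions
\[
\mathcal B_t=\prod_{k}[\hat\lambda_{kt},\bar\lambda_{kt}],\qquad\mathcal E_t=\Big\{\theta\ge\hat\lambda_t:\ \sum_kD_{k,t-1}\kl(\hat\lambda_{kt},\theta_k)\le\log t\Big\},
\]
with $\bar\lambda_t$ as in \eqref{eq:index}. Note that $\mathcal E_t\subseteq\mathcal B_t$. The dependence between actions and observations is handled by bounds that hold along the whole path of each $\Pi_k$. The use of an integrable time after which the indices are valid follows Lattimore and Szepesv\'ari (2020, Chapter 10).

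\begin{lemma}\label{lem:conc}
Fix $\epsilon>0$.
\begin{enumerate}
\item[(i)] The variable $\sigma_k=\sup\{s>0:|\Pi_k(s)/s-\lambda_k|>\epsilon\}$, with $\sup\emptyset=0$, has an exponentially decaying tail.
\item[(ii)] There is an integrable $T_0$ such that, for all $t\ge\max(T_0,K+1)$, the vector with entries $\max(\hat\lambda_{kt},\lambda_k-\epsilon)$ lies in $\mathcal E_t$.
\end{enumerate}
\end{lemma}

\noindent\emph{Proof of Lemma \ref{lem:conc}:}
For large integers $j$, a deviation above $\epsilon$ at some $s\in[j,j+1]$ forces one above $\epsilon/2$ at $j$ or $j+1$, since $\Pi_k$ is monotone. Summing Chernoff bounds gives (i).

For (ii), let $\kl^+(y,z)$ equal $\kl(y,z)$ if $y<z$ and $0$ otherwise. Put $Z_k=\sup_{s>0}\kl^+(\Pi_k(s),(\lambda_k-\epsilon)s)$ and $T_0=\exp(\sum_kZ_k)$. The stated membership holds by homogeneity of $\kl$. The $Z_k$ are independent, so it remains to show that $\E e^{Z_k}<\infty$.

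If $\lambda_k\le\epsilon$ then $Z_k=0$. Otherwise let $\nu=\lambda_k-\epsilon/2$, and choose $j_0$ with $(\lambda_k-\epsilon)(j+1)\le\nu j$ for $j\ge j_0$. By monotonicity, and since $\kl^+(y,z)\le z$,
\[
e^{Z_k}\le e^{\nu j_0}+\sum_{j\ge j_0}e^{\kl(\Pi_k(j),\nu j)}\,\mathbb I\{\Pi_k(j)<\nu j\}.
\]
For integers $0\le i<\nu j$ we have $\Pb(\Pi_k(j)=i)\le e^{-\kl(i,\lambda_kj)}$, and
\[
\kl(i,\lambda_kj)-\kl(i,\nu j)=(\lambda_k-\nu)j-i\log(\lambda_k/\nu)\ge j\,\kl(\nu,\lambda_k).
\]
The $j$th term therefore has mean at most $(\nu j+1)e^{-j\kl(\nu,\lambda_k)}$, which is summable. $\square$

Fix one of the two families of regions. Call a round $t>K$ \emph{optimistic} if $g_t$, together with some $\theta_t$ in the region, maximises $g\cdot\theta$. For $\mathcal B_t$ this just means that $g_t$ maximises $g\cdot\bar\lambda_t$.

\begin{lemma}\label{lem:count}
There are a constant $a$ and an integrable $W$ such that, for all $n$, at most $a\log n+W$ of the first $n$ rounds are both optimistic and suboptimal.
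\end{lemma}

\noindent\emph{Proof of Lemma \ref{lem:count}:}
We may assume that some action is suboptimal. Apply Lemma \ref{lem:conc} with $\epsilon=\Delta_{min}/(4K)$. In such a round $t\ge T_0$,
\[
g_t\cdot\theta_t\ge\max_gg\cdot\lambda-K\epsilon\ge g_t\cdot\lambda+3K\epsilon.
\]
So some searched cell has $\theta_{kt}\ge\lambda_k+3\epsilon$. For that cell, either $D_{k,t-1}\le\sigma_k$ or
\[
D_{k,t-1}\le\frac{\kappa_k\log n}{\kl(\lambda_k+\epsilon,\lambda_k+3\epsilon)}.
\]
The round raises its exposure by at least $\gamma_{min}$. Summing over cells proves the claim, with $W=T_0+K+\sum_k\sigma_k/\gamma_{min}$. $\square$

The index \eqref{eq:index} equals $f(\hat\lambda_{kt},\kappa_k\log t/D_{k,t-1})$, where $f(y,v)=\max\{z\ge y:\kl(y,z)\le v\}$. The function $f$ is continuous on $\R_+^2$, with $f(y,0)=y$ and $f(y,v)\ge v$. Hence these indices satisfy (U3) by Lemma \ref{lem:conc}(i), and they satisfy (U2) by Lemma \ref{lem:conc}(ii). By Lemma \ref{lem:count}, KL$(\kappa)$ is uniformly good.

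\section{Proposition \ref{prop:equil} Proof: Regret of KL$(\kappa)$}\label{app:equil}

We argue on a sample path for which $W<\infty$ and $\Pi_k(s)/s\to\lambda_k$ for all $k$. Only $O(\log t)$ of the first $t$ rounds are suboptimal. So $\bar\lambda_{kt}\to\lambda_k$ for $k\notin\cO$, and $D_{k,t}=O(\log t)$ for $k\in\cO$.

For large $t$, the action $g^*$ is played in some round $t'\in[t/2,t]$. In that round, for each $k\in\cO$,
\[
\gamma_{min}\frac{\log t'}{D_{k,t'-1}}\le\gamma_{min}\bar\lambda_{kt'}\le g^*\cdot\bar\lambda_{t'}=O(1).
\]
Hence $y_t=(D_{k,t-1}/\log t)_{k\in\cO}$ eventually stays in a compact subset of $(0,\infty)^{\cO}$, and $\hat\lambda_t\to\lambda$. Let $b_k(s)$ be the solution of $sI_k(b)=\kappa_k$, which is continuous and strictly decreasing in $s$. Write $b(y)=(b_k(y_k))_{k\in\cO}$. By uniform continuity of $f$ on compact sets, $\bar\lambda_t=\lambda+b(y_t)+o(1)$. The selection rule now gives
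\begin{align}
g_t\ne g^*&\ \Longrightarrow\ g_t\cdot b(y_t)\ge\Delta_{g_t}-o(1),\label{eq:sub}\\
g_t=g^*&\ \Longrightarrow\ g\cdot b(y_t)\le\Delta_g+o(1)\ \text{ for all }g\in S.\label{eq:opt}
\end{align}

Let $x=x(d)$ for the given equilibrium, so that $b(x)=\delta$ and $C(d)=\delta\cdot x$. Define
\[
\Phi(y)=C(d)+\sum_{k\in\cO}\int_{x_k}^{y_k}b_k(s)\,ds.
\]
This function is strictly concave with gradient $b$. Its tangents at $x$ and at $y$ give
\begin{equation}\label{eq:tangent}
\Phi(y)\le\delta\cdot y,\qquad\Phi(y)-b(y)\cdot y\ge C(d)-b(y)\cdot x,
\end{equation}
and the first inequality is strict unless $y=x$.

The function $(D,s)\mapsto s\Phi(D/s)$ has partial derivatives $b(y)$ and $\Phi(y)-b(y)\cdot y$, where $y=D/s$. Put $H_t=\Phi(y_t)\log t$. Along the segment from $(D_{t-1},\log t)$ to $(D_t,\log(t+1))$, the ratio $D/s$ changes by $o(1)$. We may therefore apply the mean value theorem as follows.
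\begin{itemize}
\item If $g_t\ne g^*$, then $H_{t+1}-H_t=g_t\cdot b(y_t)+o(1)\ge\Delta_{g_t}-o(1)$, by \eqref{eq:sub}.
\item If $g_t=g^*$, the exposures on $\cO$ do not change. Weighting \eqref{eq:opt} by $d_g$ gives $b(y_t)\cdot x\le C(d)+o(1)$. By \eqref{eq:tangent}, $H_{t+1}-H_t\ge-o(1/t)$.
\end{itemize}
There are $O(\log n)$ rounds of the first kind, so summation gives $R_n\le H_{n+1}+o(\log n)$. Applying \eqref{eq:dual} to the counts of plays, we obtain
\[
\delta\cdot y_{n+1}\le\frac{R_n}{\log(n+1)}\le\Phi(y_{n+1})+o(1).
\]
By \eqref{eq:tangent} and compactness, $y_n\to x$. Hence $R_n/\log n\to C(d)$ almost surely. Lemma \ref{lem:count} supplies an integrable bound on $R_n/\log n$ for $n\ge3$, so the expectations converge too. $\square$

\section{Proposition \ref{prop:track} Proof: Attaining the lower bounds}\label{app:track}

We prove both statements together. For \eqref{eq:cU}, let $J(x,\delta)=\max_kx_kI_k(\delta_k)$ and use the regions $\mathcal B_t$ with all $\kappa_k=1$. For \eqref{eq:c}, let $J(x,\delta)=\sum_kx_kI_k(\delta_k)$ and use $\mathcal E_t$. Write $c^\circ$ for the value of the programme in question.

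\medskip\noindent\emph{The programmes.}
The objects $g^*$, $\cO$ and $S$ are constant near a regular $\lambda$. For $e$ in the unit simplex of $\R^{\cO}$, put $\|e\|=\max_{g\in S}g\cdot e/\Delta_g>0$, and let
\[
V_\lambda(d)=\min_eJ\big(x(d),e/\|e\|\big).
\]
A design is feasible exactly when $V_\lambda(d)\ge1$. The function $V$ is continuous in $(\lambda,d)$, positively homogeneous in $d$, and positive for strictly positive $d$. Thus $1/c^\circ$ is the maximum of $V_\lambda(d)/C(d)$ over the unit simplex of designs. It follows that optimal designs exist and are locally bounded, and that $c^\circ$ is continuous. Consequently, optimal designs for $\lambda'$ approach the compact set $\mathcal D$ of optimal designs for $\lambda$ as $\lambda'\to\lambda$.

The set $\mathcal D$ is convex. For \eqref{eq:c} the constraints are linear. For \eqref{eq:cU} it suffices, by \eqref{eq:cert}, that $1/I_k$ is convex. This holds because $I_k\le zI_k'$ and $0\le zI_k''\le I_k'$, so that $I_kI_k''\le(I_k')^2$.

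\medskip\noindent\emph{The policy.}
Search every cell in the first $K$ rounds. For $t>K$, let $d(t)$ be an optimal design for $\hat\lambda_t$, extended by zero to all of $\cG$. Use $d(t)=0$ instead if $\hat\lambda_t$ is not regular or the total weight exceeds $\log t$. Define the quotas
\[
q_g(t)=\sqrt{\log t}+\sum_{s=K+1}^t\frac{d_g(s)}s,\qquad g\in\cG.
\]
If some $g$ has been played in fewer than $q_g(t)$ \emph{forced} rounds, play it and call this round forced. Otherwise play optimistically.

Each $g$ is forced at most $q_g(n)+1=O(\log^2n)$ times in $n$ rounds, with a deterministic constant. With Lemma \ref{lem:count}, this shows that the policy is uniformly good. It also gives (U1) for the version using $\mathcal B_t$, which is therefore a UCB policy.

\medskip\noindent\emph{Forced rounds.}
Let $\lambda$ be regular. For all $t$ beyond a deterministic time, some round in $[t/2,t]$ is unforced. All quotas were met at that round, so $D_{k,t-1}\ge\gamma_{min}\sqrt{\log(t/2)}$ for all $k$. By Lemma \ref{lem:conc}(i), $\hat\lambda_t\to\lambda$ almost surely, and $\Pb(\|\hat\lambda_t-\lambda\|_\infty>\epsilon)=o(1/\log t)$ for each $\epsilon>0$. Since $C(d(t))=O(\log t)$ always, $\E\,C(d(t))\to c^\circ(\lambda)$. Forced rounds therefore contribute at most $(c^\circ(\lambda)+o(1))\log n$ to the expected regret.

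\medskip\noindent\emph{Unforced rounds.}
Almost surely $d(t)$ approaches $\mathcal D$. By convexity, so does $\bar d(t)=(q_g(t)/\log t)_{g\in S}$. Fix $g\in S$ and $\epsilon>0$. Suppose there are infinitely many unforced rounds $t$ in which $g$ is played after at least $\epsilon\log t$ earlier unforced plays of $g$.

The vectors $y_t=(D_{k,t-1}/\log t)_{k\in\cO}$ are bounded, by Lemma \ref{lem:count} and the boundedness of $\bar d(t)$. Pass to a subsequence of these rounds on which $\bar d(t)\to d\in\mathcal D$ and $y_t\to y$. All quotas are met in an unforced round, so $y_k\ge x_k(d)+\epsilon g_k$ for $k\in\cO$. In particular $y$ is strictly positive, by \eqref{eq:axis}. Exposures outside $\cO$ grow linearly. Hence, along a further subsequence, the optimistic points $\theta_t$ converge to $\lambda+\delta$, with $\delta\in\R_+^{\cO}$ and $J(y,\delta)\le1$.

Since $g\cdot\theta_t\ge g^*\cdot\hat\lambda_t$, we also have $g\cdot\delta\ge\Delta_g$. Both inequalities for $\delta$ survive setting $\delta_k=0$ wherever $g_k=0$, and we do so. Now $r\delta\notin\cP$ for all $r>1$, so feasibility of $d$ gives $J(x(d),\delta)\ge1$. But $y_k>x_k(d)$ on the support of $\delta$, so $J(y,\delta)>1$. This is a contradiction.

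The number of unforced suboptimal rounds is therefore $o(\log n)$ almost surely. By Lemma \ref{lem:count} and dominated convergence, its expectation is also $o(\log n)$. $\square$

\end{document}
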